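# Causal Discovery from Changing Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a discrete causal model can be recovered without ever observing two of its variables together. The data are the one-variable marginals recorded while the mechanisms undergo spontaneous changes, which have unknown locations and contents and may be arbitrarily small. For bounded numbers of parents and states, and for almost all parameters, we recover the entire causal diagram after polynomially many random changes. Further changes determine the joint distribution. We prove that no such result holds when all interventions start from a common baseline. When new mechanisms are drawn from densities bounded above and below, we show that $\Theta(n\log n)$ changes are necessary and sufficient for $n$ variables, with $O(\log n)$ samples per marginal.

## 1 Introduction

Much is now known about learning causal structure from several distributions. The identifiable structures have been characterized for hard and soft interventions [Hauser and Bühlmann, 2012, Yang et al., 2018], and methods exist for unknown targets and nonstationary data [Jaber et al., 2020, Huang et al., 2020]. These results require joint observations. Many sources provide only marginals: an agency publishes one rate per variable, or an assay destroys the unit that it measures.

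[Tian and Pearl, 2001] asked whether a causal diagram can be recovered from changes in marginals. They showed that knowing *which* marginals change yields the transitive reduction of the diagram and no more. They also pointed to three difficulties: the location of a change may be unknown, the change may not be local, and its influence may fade in a large network. Later work derives causal orders from marginal shifts under weaker assumptions [Chevalley et al., 2025]. [Bello and Honorio, 2018] recover the edges outside the transitive reduction, by experiments that set several chosen variables to chosen values. A recent preprint studies discovery from batched marginal tables [arXiv:2612.47709]. To our knowledge, no earlier result recovers a general discrete diagram from the one-variable marginals produced by uncontrolled changes.

We show that the *values* of these marginals determine the whole diagram and, given enough changes, the mechanisms as well. The learner is told neither where a change occurred nor what it did, and nonlocal changes may be mixed in with local ones. It is essential that changes accumulate, each one starting from the state left by the last. The customary design, a baseline together with separate interventions on it, fails already on four binary variables.

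The starting point is ecological regression [Goodman, 1953]: if $P(X)$ varies while $P(y|x)$ stays fixed, regressing one marginal on the other reveals $P(y|x)$. Related reasoning recovers steady-state networks from their responses to perturbations [Kholodenko et al., 2002] and linear effects from unpaired data [Schur et al., 2026]. In those settings the observed summary of a variable is a function of the summaries of its causes. In a general causal model, the marginal of a child depends on the joint distribution of its parents, which is never observed and is disturbed by the changes upstream.

We overcome this by computing signed weights under which the distributions in a stretch of time add up exactly to the result of a hard intervention. Such reweighting is familiar from synthetic controls [Abadie et al., 2010] and, with signs, from quantum error cancellation [Temme et al., 2017]. Here the weights must be found from marginals alone. Our main structural result is that a stretch of *bounded* length suffices, however large and densely confounded by common ancestors the relevant variables may be.

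## 2 Causal Models and Marginal Sequences

Let $G$ be a DAG over a set $V$ of $n$ variables. A variable $X$ has states $1,\ldots,r_X$, with $2\le r_X\le r$, and a set $Pa(X)$ of at most $d$ parents, where $d\ge1$. We write $Dm(S)$ for the set of joint states of $S$, and put $q_X=|Dm(Pa(X))|$ and $q=r^d$. Every variable counts as its own ancestor and descendant. The mechanism of $X$ is a conditional probability *table* $\theta_X(x|u)$, and the tables generate

$$P(v)=\prod_{X\in V}\theta_X(x|pa_X). \qquad (1)$$

The intervention $do(K=z)$ replaces the table of each $X\in K$ by the constant table $\mathbf 1_{z_X}$, which outputs $z_X$. We write $P(U|do(K))$ for the matrix whose rows are the distributions $P(U|do(K=z))$, $z\in Dm(K)$.

The following definition extends that of [Tian and Pearl, 2001] to nonlocal changes.

**Definition 1 (Marginal Sequence)** *A schedule is a sequence $F=(F_1,\ldots,F_T)$ of nonempty sets of focal variables. At step $t$ each member of $F_t$ receives a new table, and all other variables keep their current tables. This produces distributions $P^0,\ldots,P^T$. The marginal sequence consists of the distributions $\mu^t_X=P^t(X)$, for $X\in V$ and $0\le t\le T$.*

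A step is *local* if $|F_t|=1$. The *lifetime* of a table is the set of times at which it is in force. A *word* is a finite string of variables. It *occurs* in $F$ if consecutive local steps spell it, and its *window* consists of the times from just before the first of these steps to just after the last.

Given $G$ and $F$, the parameters are the initial tables and all the new ones. A statement holds *generically* if it fails only on a set of parameters of Lebesgue measure zero. It then holds almost surely under every joint density, including densities under which all changes are tiny. We often use the fact that a polynomial which is nonzero at one choice of tables, possibly deterministic ones, is generically nonzero. In particular, the generic rank of a polynomial matrix is its largest rank.

**Lemma 1 (Influentiality)** *Generically, the set $C_t=\{Y:\mu_Y^t\ne\mu_Y^{t-1}\}$ is the set of descendants of $F_t$.*

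*Proof:* The marginal of a variable depends only on the tables of its ancestors. Conversely, if $Y$ is a descendant of $F_t$, take a shortest directed path from $F_t$ to $Y$. Let the table of its first variable change from $\mathbf 1_1$ to $\mathbf 1_2$, and let each later variable be in state 1 exactly when its predecessor is. Then the polynomial $\mu_Y^{t-1}(1)-\mu_Y^t(1)$ takes the value 1. □

Our main result is the following.

**Theorem 1 (Marginal Identifiability)** *There is an algorithm that reads only the marginal sequence, uses a number of arithmetic operations and zero tests polynomial in $n,r,T$, and generically has the following properties for every $G$ and $F$.*

1. *Its output is a directed graph containing every edge of $G$.*
2. *Its output is exactly $G$ if all words in a certain list occur in $F$. The list depends only on $G$ and has at most $n^2$ words, each of length at most $L$.*

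*The number $L$ is independent of $n$. One may take $L=r^{(d+1)^3}$ if all variables have $r$ states, and $L=r^{(d+1)^2q!}$ in general.*

**Corollary 1 (Spontaneous Changes)** *Suppose that at each step, given the earlier focal sets, every variable has probability at least $p$ of being the only focal variable. Suppose that the parameters have a density given $F$. Then $G$ is recovered with probability at least $1-\delta$ once $T\ge L\lceil p^{-L}\ln(n^2/\delta)\rceil$.*

*Proof:* Each successive stretch of $L$ steps begins with a given word of the list with conditional probability at least $p^L$. Take a union bound over the list. □

For $p$ of order $1/n$, this is polynomial in $n$. Before proving Theorem 1, we examine which of its features are unavoidable.

## 3 Indistinguishability from Marginals

Call two diagrams *marginally indistinguishable* under a design if there are densities on their parameter spaces that induce the same law on the observed marginals. No procedure can then be generically correct for both.

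A *baseline design* consists of a baseline model and finitely many environments. Environment $e$ gives new tables of its own to a target set $I_e$ and uses the baseline tables elsewhere.

**Theorem 2 (Failure of Baseline Designs)** *Let $G_0$ consist of the paths $X\to Z_1\to Y$ and $X\to Z_2\to Y$ on binary variables, and let $G_1$ also have the edge $X\to Y$. These diagrams are marginally indistinguishable under every baseline design, even when the targets are known.*

*Proof:* Let $\sigma$ list the following quantities:

(a) all tables of $X$, and the baseline tables of $Z_1$ and $Z_2$;

(b) the baseline values of $P(Y=1|X=x)$, $x=1,2$;

(c) for each $e$ with $I_e\not\subseteq\{X\}$, the value $P^e(Y=1)$ and the values $P^e(Z_i=1)$ for $Z_i\in I_e$.

The observed marginals are the same function of $\sigma$ under both diagrams. We show that under $G_0$ the Jacobian of $\sigma$ generically has full row rank. It is block triangular, and the entries in (a) are themselves parameters. The derivative of (b) in the baseline table of $Y$ has rank 2, because the two vectors $P(Z_1,Z_2|x)$ differ.

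Now differentiate the entries for $e$ in (c) with respect to the new tables of $Z_1,Z_2,Y$ in $e$. If $Y\in I_e$, each entry is moved by its own table, and the block is triangular. Otherwise we may assume $Z_1\in I_e$. The derivative of $(P^e(Z_1=1),P^e(Y=1))$ in $\theta^e_{Z_1}(1|x)$ is $P^e(x)\,(1,D_x)$, where

$$D_x=\sum_{z_2}P^e(z_2|x)\,[\theta_Y(1|1,z_2)-\theta_Y(1|2,z_2)].$$

Generically $D_1\ne D_2$, so these two vectors are independent. The entry for $Z_2$, if present, is unaffected by these parameters and is moved by its own table.

Thus $\sigma$ is a submersion at some interior parameter point of $G_0$. It is then also a submersion at the corresponding point of the larger family $G_1$. A submersion is a projection in suitable local coordinates, so the uniform distribution on a small ball of values of $\sigma$ lifts to a density for each diagram. □

Even when changes accumulate, mechanisms must sometimes live long.

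**Theorem 3 (Failure of Short Lifetimes)** *Let $k=d-1\ge1$, and let $h$ be a positive integer with $h^2<2^k$. Let $G_0$ consist of the paths $X\to Z_i\to Y$, $i=1,\ldots,k$, and of isolated variables, all binary. Let $G_1$ also have the edge $X\to Y$. If fewer than $h$ steps change $X$ or some $Z_i$ within each lifetime of a table of $Y$, then $G_0$ and $G_1$ are marginally indistinguishable.*

*Proof:* Fix a lifetime and write $Z=(Z_1,\ldots,Z_k)$. Let $E_x$ be the span, over this lifetime, of the vectors $P^t(Z|x)=\bigotimes_i\theta^t_{Z_i}(\cdot|x)$. The spaces $E_1,E_2$ have the same generic dimension $\rho\le h$. We claim that generically $E_1\cap E_2=0$.

Rescaling does not affect spans, so we may let the vectors $\theta^t_{Z_i}(\cdot|x)$ range over $\mathbb R^2$. Choose those for $x=1$ with $\dim E_1=\rho$. Obtain those for $x=2$ by applying independent, uniformly random orthogonal matrices $R_i$. Then $E_2=RE_1$, where $R=\bigotimes_iR_i$. Let $\Pi$ be the orthogonal projection on $E_1$. Averaging one factor at a time gives $\mathbb E[R\Pi R^\top]=\rho2^{-k}I$, so

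$$\mathbb E\,\mathrm{tr}(\Pi R\Pi R^\top)=\rho^2/2^k<1.$$

A common unit vector would make this trace at least 1. Hence $\dim(E_1+E_2)=2\rho$ for some $R$, which proves the claim.

It follows that $\sum_t\lambda_tP^t(Z)=0$ if and only if $\sum_t\lambda_tP^t(X,Z)=0$. The linear map $\theta_Y(1|\cdot)\mapsto(\mu_Y^t(1))_t$ therefore has the same range under both diagrams. Both maps send the table with all entries $1/2$ to the same point. Draw the tables of the other variables from a common density. For each lifetime, draw $(\mu_Y^t(1))_t$ uniformly from a small ball about this point in the common range, and lift that distribution to a density on tables for each diagram. □

Suppose that steps are local and independent, that each variable other than $Y$ is focal with probability $p=1/(2n)$, and that $Y$ is focal otherwise. A given lifetime violates the hypothesis of Theorem 3 with probability at most $(d/n)^h$, and there are at most $T+1$ lifetimes. Recovery thus needs $\Omega((n/d)^h)$ steps. The exponent in Corollary 1 must therefore grow at least exponentially with $d$.

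## 4 Learning Causation from Marginal Values

In this section we prove Theorem 1. We first compute the effects of interventions from a window of changes, and then bound the length of the window.

### 4.1 Extrapolating to interventions

Consider binary variables $X\to Z\to Y$, possibly with an edge $X\to Y$. The window of the word $XZXZX$ consists of three pairs of times. Within a pair only the table of $X$ varies, so every marginal is an affine function of the observed $P(X=1)$. Extrapolating to $do(x)$ reveals the table of $Z$ and $P(y|do(x))$ for that pair. The latter is an affine function of the former, and we now know it at three points of the plane. Extrapolating again gives $P(y|do(x,z))$, which shows whether the edge $X\to Y$ is present.

Doing this for all ancestors of $Y$ would take exponentially many changes. The next definition isolates what is actually needed.

**Definition 2 (Calibrating Set)** *A set $K\subseteq V$ is calibrating if, for every $X\in K$, the matrix $P(Pa(X)|do(K))$ has generic rank $q_X$.*

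Let $X_1,\ldots,X_m$ be distinct variables, and let $\ell_j\ge r_{X_j}$ be integers. Let $w_0$ be empty, and put

$$w_j=w_{j-1}X_jw_{j-1}\cdots X_jw_{j-1}\qquad(\ell_j\text{ copies of }w_{j-1}).$$

We call $w_m$ a *nested word*. Its window has $\ell_1\cdots\ell_m$ times. A *$j$-block* is the window of one of the copies of $w_j$. Thus a 0-block is a single time, and a $j$-block is the disjoint union of $\ell_j$ blocks of level $j-1$. A *word of $K$* is a nested word that lists $K$ in a causal order and has

$$\ell_j=q_{X_j}(r_{X_j}-1)+1\le r^{d+1}. \qquad (2)$$

**Algorithm 1 (Computing Weights)**
*Input: a nested word on $K=\{X_1,\ldots,X_m\}$, and the marginals of $K$ at $\ell_1\cdots\ell_m$ consecutive times.*
*Output: weights $\lambda_z(t)$ for $z\in Dm(K)$, or failure.*

Give each 0-block the weight 1. For $j=1,\ldots,m$ and each $j$-block $B$, with sub-blocks $B_1,\ldots,B_{\ell_j}$:

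1. For $z\in Dm(X_1,\ldots,X_{j-1})$, compute $M_s(z,x)=\sum_{t\in B_s}\lambda_z^{B_s}(t)\,\mu^t_{X_j}(x)$.
2. For each state $x^*$ of $X_j$, solve the following system, and fail unless it has exactly one solution:
$$\sum_sc_sM_s(z,x)=[x=x^*]\quad\text{for all }z,x. \qquad (3)$$
3. With this solution, set $\lambda^B_{(z,x^*)}(t)=c_s\lambda_z^{B_s}(t)$ for $t\in B_s$.

Return the weights of the $m$-block.

Summing Eq. (3) over $x$ shows, by induction on $j$, that $\sum_sc_s=1$ and that each weight vector sums to 1. Later levels thus take affine combinations, which preserve the identity imposed at level $j$. Hence, *whenever the algorithm succeeds*, whatever changes actually took place,

$$\sum_t\lambda_z(t)\,\mu_X^t(x)=[x=z_X]\qquad(X\in K). \qquad (4)$$

**Theorem 4 (Extrapolation)** *Suppose that a word of a calibrating set $K$ occurs in $F$. Generically, Algorithm 1 succeeds on its window, and*

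$$\sum_t\lambda_z(t)P^t=P(\,\cdot\,|do(K=z)),$$

*where the tables outside $K$ are those in force in the window. In particular, $\sum_t\lambda_z(t)\mu_Y^t=P(Y|do(K=z))$ for every $Y$.*

*Proof:* Within a $j$-block $B$, only the tables of $X_1,\ldots,X_j$ vary. Intervening on these variables therefore gives the same distribution $P^B_z$ at all times of $B$. We prove by induction on $j$ that

$$\sum_{t\in B}\lambda_z^B(t)P^t=P^B_z\qquad(z\in Dm(X_1,\ldots,X_j)). \qquad (5)$$

This is trivial for $j=0$. For $j\ge1$, let $\theta^s$ be the table of $X_j$ in $B_s$, and let $Q=P(Pa(X_j)|do(X_1,\ldots,X_{j-1}))$. None of $X_j,\ldots,X_m$ is an ancestor of a parent of $X_j$. So $Q$ has the same rows as $P(Pa(X_j)|do(K))$. It is therefore constant throughout the window and generically has full column rank.

By induction $M_s=Q\theta^s$. The rows of $Q$ sum to 1, so the right side of Eq. (3) is $Q\mathbf 1_{x^*}$. Thus Eq. (3) is equivalent to

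$$\sum_sc_s\theta^s=\mathbf 1_{x^*}.$$

The tables of $X_j$ span the space of arrays with equal row sums, whose dimension is $\ell_j$ by Eq. (2). The $\ell_j$ generic tables $\theta^s$ form a basis of it, so there is exactly one solution. The distributions $P_z^{B_s}$ differ only in the factor $\theta^s$ of Eq. (1), and are linear in that factor. Hence $\sum_sc_sP_z^{B_s}=P^B_{(z,x^*)}$. □

The argument never requires us to know $Q$ or the tables $\theta^s$.

### 4.2 Finding small calibrating sets

A calibrating set need not contain the parents of its members. Suppose that each $V_i$ has parents $V_{i-1}$ and $V_{i-2}$, when these exist, and that all variables are binary. Then $\{V_1,V_2,V_i\}$ is calibrating, since $V_1$ and $V_2$ reach the parents of $V_i$ along the odd and even indices. A similar economy is possible in every diagram.

**Theorem 5 (Bounded Calibration)** *Every set $A$ is contained in a calibrating set $K$ of ancestors of $A$ with $|K|\le q!\,|A|$. If all variables have $r$ states, one can achieve $|K|\le(d+1)|A|$.*

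When the numbers of states differ, a path may be too narrow to carry the value of a variable. We deal with this through two lemmas. The first uses the matroid intersection theorem [Edmonds, 1970]: *for two matroids on a finite set, a vector that is a convex combination of indicators of independent sets in each matroid is also a convex combination of indicators of sets independent in both.*

**Lemma 2** *Let $U\subseteq V$ have $k$ joint states, and let $S$ contain every variable $X$ with $q_X<k$. Then $P(U|do(S))$ has generic rank $k$.*

*Proof:* Let $V_1,\ldots,V_n$ be a causal order. Put $S_j=S\cup\{V_1,\ldots,V_j\}$ and $\Omega_j=Dm(S_j)$. For $w\in\Omega_j$, let $a_j(w)=P(U|do(S_j=w))$, regarded as a vector over the field of rational functions of the free parameters. These vectors define a matroid on $\Omega_j$. We prove the following by downward induction on $j$.

> There is a random independent subset of $\Omega_j$, of size $k$, that contains each element with probability $k/|\Omega_j|$.

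The case $j=0$ gives the lemma. For $j=n$, the vector $a_n(w)$ is the unit vector indexed by $w_U$. It suffices to choose, for each state of $U$, a uniformly random extension to $V$.

Assume the statement for $j$. If $V_j\in S$, there is nothing to prove. Otherwise $q_{V_j}\ge k$, $\Omega_j=\Omega_{j-1}\times Dm(V_j)$, and

$$a_{j-1}(w)=\sum_x\theta_{V_j}(x|u(w))\,a_j(w,x), \qquad (6)$$

where $u(w)$ is the state of $Pa(V_j)$ in $w$. The vectors $a_j$ do not involve $\theta_{V_j}$.

Define a second matroid on $\Omega_j$, in which a set is independent if its elements $(w,x)$ have distinct values $u(w)$. The constant vector $k/|\Omega_j|$ gives each value of $u$ total weight $k/q_{V_j}\le1$. It is therefore a convex combination of independent sets of the second matroid, and by hypothesis also of the first. Edmonds' theorem yields a random set, independent in both, with these inclusion probabilities. Its size is at most $k$ and has mean $k$, so it is always $k$.

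Let $\{(w_i,x_i)\}_{i\le k}$ be an outcome. Since the $u(w_i)$ are distinct, we may substitute $\theta_{V_j}(x_i|u(w_i))=1$ for all $i$ at once. By Eq. (6), this turns $\det[a_{j-1}(w_i)]$ into $\det[a_j(w_i,x_i)]\ne0$. Hence $w_1,\ldots,w_k$ are distinct and independent in $\Omega_{j-1}$. Each $w$ appears among them with probability $r_{V_j}k/|\Omega_j|=k/|\Omega_{j-1}|$. □

**Lemma 3** *Suppose that $P(U|do(S))$ has generic rank $k=|Dm(U)|$, and let $K_0\subseteq S$. There is a set $D\subseteq S\setminus K_0$ with $|D|<k$ such that $P(U|do(K))$ has generic rank $k$ whenever $K_0\cup D\subseteq K\subseteq S$.*

*Proof:* Fix tables outside $S$ at which the rank is $k$. Give each $X\in R=S\setminus K_0$ a table that ignores its parents, that is, a distribution $\pi_X$. For $D\subseteq R$, let $E_D(\pi)$ be the row space of $P(U|do(K_0\cup D))$, and let $\rho(D)\ge1$ be its largest dimension over $\pi$. Since $\pi_X$ is a mixture of interventions,

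$$E_D(\pi)\subseteq E_{D\cup\{X\}}(\pi). \qquad (7)$$

Thus $\rho$ is monotone. It suffices to show that, if $\rho(D)<k$, adding some single variable to $D$ increases $\rho$.

Suppose that none does. For generic $\pi$, equality then holds in Eq. (7) for every $X\in R$, and the right side does not involve $\pi_X$. Changing one $\pi_X$ at a time shows that $E_D(\pi)=E_D(\pi')$ for almost all pairs $\pi,\pi'$. So one fixed space of dimension less than $k$ contains the rows for almost every $\pi$, and by continuity for every $\pi$. Taking point masses puts all rows of $P(U|do(S))$ in this space, a contradiction. □

*Proof of Theorem 5:* Discard the nonancestors of $A$, which does not affect the matrices concerned.

Start with $K=A$ and perform stages $k=q,q-1,\ldots,2$. Let $K_k$ be the set at the beginning of stage $k$, and let $S=K_k\cup\{Z:q_Z<k\}$. For each $X\in K_k$ with $q_X=k$, apply Lemmas 2 and 3 with $U=Pa(X)$ and $K_0=K_k$, and add the resulting set $D$. Every variable $Z$ added at this or a later stage has $q_Z<k$. So the final $K$ lies between $K_k\cup D$ and $S$, and the rank condition holds for $X$.

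For the same reason, every member of the final $K$ with $q_X=k\ge2$ was present at the beginning of stage $k$. For roots the rank condition is trivial. Hence $K$ is calibrating. Stage $k$ multiplies its size by at most $k$, which gives the first bound.

Now let all variables have $r$ states. Put one token on each variable that is a parent of a member of $A$, and scan the variables in reverse causal order. When the scanned variable holds a token, move that token to a parent without one. If there is no such parent, leave the token in place and call the variable a *source*. Let $K$ consist of $A$ and the sources, of which there are at most $d|A|$.

A token enters only an empty, unscanned variable, and leaves it only when it is scanned. The trails of the tokens are therefore disjoint and, read backwards, are directed paths from the sources. The parents of any $X\in K$ lie on distinct paths, because they all held tokens at one moment: initially if $X\in A$, and when $X$ was scanned if it is a source.

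From each parent of $X$, follow its path back to the nearest member of $K$, which may be the parent itself. Let the other variables on this segment copy their predecessors. Under $do(K=z)$ the parents then equal distinct coordinates of $z$. So $P(Pa(X)|do(K))$ contains an identity matrix of order $q_X$. □

### 4.3 Unknown focal variables and nonlocal changes

The learner does not know which sets are calibrating. Moreover, by Lemma 1, a local change at $X$ moves the same marginals as a simultaneous change at $X$ and some of its descendants. We therefore use a rule that generically deletes no true edge, even when applied to a misleading window.

**Algorithm 2 (Recovering the Diagram)**
*Input: a marginal sequence.*
*Output: a directed graph.*

1. Compute the sets $C_t$. Write $X\preceq Y$ if every $C_t$ containing $X$ contains $Y$. Start with all edges $X\to Y$ such that $X\preceq Y$ and $X\ne Y$.
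2. Label step $t$ with $X$ if $X$ is the only variable for which $C_t=\{Y:X\preceq Y\}$.
3. Run Algorithm 1 on every stretch of consecutive steps whose labels spell a nested word. Let $K$ be the set of letters of this word.
4. After each successful run, consider each $X\in K$ and each $Y$ such that $Y\not\preceq Z$ for all $Z\in K$. Delete $X\to Y$ if the function $z\mapsto\sum_t\lambda_z(t)\mu_Y^t$ does not depend on $z_X$.

Step 1 is the comparison of tags introduced in [Tian and Pearl, 2001].

*Proof of Theorem 1:* There are $O(T^2)$ stretches. The letters and the numbers $\ell_j$ of a nested word can be read from the first occurrences of its letters. Also $|Dm(K)|\le\prod_j\ell_j\le T+1$. So the work is polynomial.

*No true edge is lost.* By Lemma 1 each $C_t$ is closed under descendants. Hence $X\preceq Y$ whenever $X$ is an ancestor of $Y$. The initial graph thus contains $G$, and in Step 4 no member of $K$ is a descendant of $Y$.

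Fix a stretch, a nested word on a set $K$ of nondescendants of $Y$, and a parent $X\in K$ of $Y$. The marginals of $K$, and hence the success and the weights of Algorithm 1, do not depend on the tables of $Y$. Fix all other tables at values for which the algorithm succeeds. Take $z,z'$ that differ only at $X$, with $z_X=1$ and $z'_X=2$. Then

$$\Delta=\sum_t[\lambda_z(t)-\lambda_{z'}(t)]\,\mu_Y^t(1)$$

is a linear function of the tables of $Y$, of which several may be in force during the stretch. Let each of them put $Y$ in state 1 exactly when $X$ is in state 1. Then $\mu_Y^t(1)=\mu_X^t(1)$, and Eq. (4) gives $\Delta=1$. So $\Delta$ vanishes only on a null set of tables of $Y$. By Fubini's theorem, the edge is deleted only on a null set of parameters. There are finitely many cases, which proves part 1.

*Every false edge is deleted.* Put all one-letter words in the list. When they occur, $\preceq$ is the ancestor relation, and every local step is labeled with its focal variable.

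For each $Y$ and each proper ancestor $X\notin Pa(Y)$, apply Theorem 5 to $A=Pa(Y)\cup\{X\}$, and put a word of the resulting $K$ in the list. All members of $K$ are proper ancestors of $Y$, so Step 4 considers the pair. By Theorem 4,

$$\sum_t\lambda_z(t)\mu_Y^t=P(Y|do(K=z))=\theta_Y(\cdot|z_{Pa(Y)}),$$

which does not depend on $z_X$. The edge is deleted.

The list has at most $n+\binom n2\le n^2$ words. By Eq. (2), a word of $K$ has length less than $r^{(d+1)|K|}$. Theorem 5, with $|A|\le d+1$, gives the stated values of $L$. □

Algorithm 2 is also consistent when each marginal is estimated from $N$ samples. Every quantity on its exact computation path is a rational function that is regular at the true input, and so is estimated within $O_P(N^{-1/2})$. If magnitudes below $N^{-1/4}$ are treated as zero, the same path is followed with probability tending to 1.

### 4.4 Recovering the mechanisms

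Longer words reveal the joint distribution. They also rule out rival diagrams whose parameters are not generic.

**Theorem 6 (Full Identification)** *The following statements hold generically.*

1. *For each $G$ there is a word of length at most $nq^q$ such that, wherever it occurs, $G$ and the marginals in its window determine all tables and joint distributions in that window.*
2. *Suppose that all one-letter words and all words of $V$ occur in $F$. Then every diagram that reproduces the marginal sequence under $F$, with any tables whatever, contains $G$.*

*Proof:* For part 1, let $s_k$ list once each variable with $q_X=k$. Let $W_1$ be empty, and let $W_{k+1}=W_ks_kW_k\cdots s_kW_k$, with $q$ copies of $W_k$. The letters of $W_k$ are exactly the variables with $q_X<k$. We use the word $W_q$, in which each variable appears at most $q^q$ times.

Let $q_X=k$. We claim that the vectors $P^t(Pa(X))$ span $\mathbb R^k$ in the window of every copy of $W_k$. This is trivial for $k=1$. Otherwise consider the $q$ times at which its copies of $W_{k-1}$ begin. Between consecutive ones, all variables in $S=\{Z:q_Z<k\}$ change and no others do. The tables of $S$ at these times are thus separate parameters. We may specialize them to interventions that give $k$ independent rows in Lemma 2, which proves the claim.

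Each table of $X$ in the window of $W_q$ stays in force throughout some copy of $W_k$, since $W_q$ begins with such a copy and one follows every $s_k$. Proceed in causal order. Once the tables of earlier variables are determined, so is $P^t(Pa(X))$. The equations $\mu_X^t(x)=\sum_uP^t(u)\theta_X(x|u)$ then determine each table of $X$.

For part 2, let $G'$ reproduce the data. By Lemma 1 and the one-letter words, descendants in $G$ are descendants in $G'$. So a causal order $V_1,\ldots,V_n$ of $G'$ is also one of $G$. The set $V$ is calibrating. Consider the window of its word in this order, and suppose that the two models agree on $P^t(V_1,\ldots,V_{j-1})$ throughout it. By Eq. (5), these distributions span all point masses within each $(j-1)$-block, and $V_j$ is not focal within the block. Equal marginals for $V_j$ therefore force equal tables, as functions of $V_1,\ldots,V_{j-1}$. By induction all tables agree. A generic table depends on all its parents, so $G\subseteq G'$. □

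When all steps are local, the labels of Algorithm 2 locate these windows. If the locations of the changes can be chosen, there is no need to wait for them.

**Corollary 2 (Chosen Locations)** *A learner who chooses the focal variables, but neither chooses nor sees the new tables, generically recovers $G$ and the final joint distribution from the marginals of at most $Ln^2+nq^q$ local changes.*

*Proof:* One change at each variable gives the ancestor relation. We then imitate the transitive queries of [Bello and Honorio, 2018]. Take each $Y$ in causal order, and scan its proper ancestors $X$ from last to first. Let $A$ be the set of parents found so far. Construct $K\supseteq A\cup\{X\}$ by Theorem 5 from the known part of $G$, and request its word.

If $X$ is not a parent, every directed path from $X$ to $Y$ meets $A$, so $P(Y|do(K=z))$ does not depend on $z_X$. If $X$ is a parent, it does, by the proof of Theorem 1. Finish with the word of Theorem 6, part 1. □

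## 5 Learning from Finite Samples

Section 4 allows arbitrarily small changes, so it cannot give uniform sample bounds. We now suppose that changes can be large. In the *renewal model*, steps are local and the focal variables are independent and uniform on $V$. Each table of $X$ is drawn independently from an unknown density that may depend on $X$. Relative to the uniform distribution on tables, this density lies between $\beta$ and $1/\beta$. This includes the Bayesian model of [Tian and Pearl, 2001] with flat Dirichlet priors.

For each time $t$ and variable $X$, the learner receives a separate sample of $N$ draws from $\mu_X^t$. The focal variables are not revealed, and we do not require changes to be detectable at distant descendants.

**Theorem 7 (Optimal Number of Changes)** *Fix $d,r,\beta$. In the renewal model, a polynomial-time algorithm recovers every $G$ with probability at least $1-\delta$, using $T=O(n\log(n/\delta))$ changes and $N=O(\log(n/\delta))$ draws per marginal. If $T\le\frac14n\ln n$, the worst-case success probability of every algorithm tends to 0.*

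Put

$$\epsilon=\frac1{8(d+1)},\qquad c=\frac12\Big(\frac{\beta\epsilon^{qr}}{d+2}\Big)^{d+3},\qquad H=\lceil\ln(8/c)\rceil,\qquad\eta=\frac{c\beta}{128Hqr}.$$

Then $H\ge4$ and $\eta\le\epsilon$. Divide time into $J=\lceil8c^{-2}\ln(4(n+1)^{d+2}/\delta)\rceil$ *epochs* of $2Hn$ steps each. Distances are in total variation. At a given step, a variable *jumps* if its empirical marginal moves by at least $1/2$, and *rests* if it moves by at most $2\eta$. A set is *pinned* if each member has empirical probability at least $1-2\epsilon$ of state 1, both before and after the step. Below, $A$ ranges over sets of size at most $d$.

**Algorithm 3 (Learning from Samples)**
*Input: empirical marginals over $J$ epochs.*
*Output: a causal diagram.*

1. For $X\ne Y$ and $X\notin A$, call an epoch *silent* if its second half has a step at which $A$ is pinned, $X$ jumps and $Y$ rests. Write $X\prec Y$ if, for some $A$, fewer than $cJ/2$ epochs are silent.
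2. Reject $A\not\ni Y$ as a parent set of $Y$ if, at some step, $A$ is pinned and both $Y$ and some $X\prec Y$ jump.
3. Give each $Y$ a smallest unrejected parent set.

*Proof of Theorem 7:* With $N=O(\eta^{-2}(r+\log(nT/\delta)))$, all empirical marginals are within $\eta$ of the truth with probability at least $1-\delta/2$. Statements about jumping, resting and pinning refer to this event. The probability bounds below concern only the schedule and the tables.

*Claim 1. If $A\supseteq Pa(X)$ is pinned and $X$ jumps, then $X$ is focal.*

At both times, all parents of $X$ are in state 1 with probability at least $1-3d\epsilon$. So their joint distribution moves by at most $3d\epsilon$. If $X$ kept its table, its empirical marginal would move by at most $3d\epsilon+2\eta<1/2$.

*Claim 2. Let $X\notin A$. Given any past, with probability at least $c$ the next $4n$ steps include one at which $X$ is focal, $A$ is pinned and $X$ jumps. We may also require a given child $Y\notin A$ of $X$ to jump.*

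Let $R$ consist of $A$, $X$ and, if required, $Y$. The next $|R|+1$ changes within $R$ take at most $2n$ steps on average, and so at most $4n$ with probability at least $1/2$. Independently, with probability at least $(d+2)^{-(d+3)}$, they visit each member of $R$ once and then $X$ again.

Require each row of each new table to be within $\epsilon$ of the following rules. The members of $A$ output 1. The variable $X$ outputs 1 after its first change and 2 after its second. The variable $Y$ outputs 1 if $X=1$, and 2 otherwise. Each table complies with probability at least $\beta\epsilon^{qr}$. At the last change, $A$ is then pinned, and the empirical marginals of $X$ and $Y$ move by at least $1-4\epsilon-2\eta\ge1/2$.

*Step 1.* Suppose that $Y$ is not a descendant of $X$. Then $Y$ rests whenever $X$ is focal. By Claim 2, for every $A$, each epoch contains an event of conditional probability at least $c$ that makes it silent.

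Suppose instead that $X\in Pa(Y)$, and take $A=Pa(X)$. By Claim 1, a silent epoch has a step $t$ in its second half at which $X$ is focal, $\mu_X$ moves by at least $1/4$, and

$$\Big|\sum_u\Delta(u)\,\theta_Y(1|u)\Big|\le4\eta,\qquad\Delta=P^t(Pa(Y))-P^{t-1}(Pa(Y)). \qquad (8)$$

The probability that $Y$ is never focal in the first half is at most $e^{-H}\le c/8$. Otherwise, condition on the earlier epochs, on the schedule, and on the tables of all other variables. This fixes $\Delta$, while $\theta_Y$ still has density at most $1/\beta$.

If $\mu_X$ moves by at least $1/4$, some $u$ has $|\Delta(u)|\ge1/(2q)$. Given the other rows, Eq. (8) confines $\theta_Y(1|u)$ to an interval of length at most $16q\eta$. Under the uniform distribution this entry has density at most $r$. So Eq. (8) has probability at most $16qr\eta/\beta=c/(8H)$. On average $X$ is focal $H$ times in the second half. Silence therefore requires an event of conditional probability at most $c/4$.

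By the Azuma–Hoeffding inequality, each of these counts falls on the wrong side of $cJ/2$ with probability at most $e^{-c^2J/8}$. If none does, $\prec$ contains every edge of $G$ and only pairs in the ancestor relation.

*Step 2.* Suppose that $A\supseteq Pa(Y)$ is pinned and $Y$ jumps. By Claim 1, $Y$ is focal, so no proper ancestor of $Y$ jumps. Hence $A$ is not rejected. If $A$ omits a parent of $Y$, Claim 2 shows that it is rejected, except with probability $(1-c)^J\le e^{-c^2J/8}$. So $Pa(Y)$ is the unique smallest unrejected set. A union bound over at most $2(n+1)^{d+2}$ cases gives a further failure probability of at most $\delta/2$.

*Lower bound.* Form $\lfloor n/2\rfloor$ disjoint pairs of binary variables. Join each pair by an edge with an independent random direction, and use uniform tables. If $T\le\frac14n\ln n$, the expected number of pairs in which neither variable is ever focal is $\lfloor n/2\rfloor(1-2/n)^T=\Omega(\sqrt n)$. These events are negatively correlated, so their number tends to infinity in probability.

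Even given the schedule and exact marginals, all that is seen of such a pair is its two initial marginals. These have a positive density on the open unit square under either direction. Each such direction can thus be guessed with probability at most a fixed constant below 1, and the pairs are independent given the schedule. □

## 6 Conclusion

When changes accumulate, the marginals of single variables determine the causal diagram, the effects of interventions, and eventually the joint distribution. The boundary at the transitive reduction comes from recording only whether a marginal has moved.

Our results assume that there are no hidden variables. The bounds grow very rapidly with the number of parents, and the extrapolation of Section 4 may be poorly conditioned. For binary variables, the best exponent in Corollary 1 lies between roughly $2^{(d-1)/2}$ and $2^{(d+1)^3}$. The lower bound uses unequal rates of change, and we do not know how many small changes are needed when all rates are equal.

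## References

[Abadie et al., 2010] A. Abadie, A. Diamond, and J. Hainmueller. Synthetic control methods for comparative case studies. *Journal of the American Statistical Association*, 105.

[arXiv:2612.47709] Causal discovery from batched marginal tables: Information loss, sharp thresholds and finite-sample recovery. Preprint.

[Bello and Honorio, 2018] K. Bello and J. Honorio. Computationally and statistically efficient learning of causal Bayes nets using path queries. *NeurIPS*.

[Chevalley et al., 2025] M. Chevalley, P. Schwab, and A. Mehrjou. Deriving causal order from single-variable interventions: Guarantees & algorithm. *ICLR*.

[Edmonds, 1970] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.

[Goodman, 1953] L. Goodman. Ecological regressions and behavior of individuals. *American Sociological Review*, 18.

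[Hauser and Bühlmann, 2012] A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 13.

[Huang et al., 2020] B. Huang et al. Causal discovery from heterogeneous/nonstationary data. *JMLR*, 21.

[Jaber et al., 2020] A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*.

[Kholodenko et al., 2002] B. Kholodenko et al. Untangling the wires: A strategy to trace functional interactions in signaling and gene networks. *PNAS*, 99.

[Schur et al., 2026] F. Schur, N. Pfister, P. Ding, S. Mukherjee, and J. Peters. Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254.

[Temme et al., 2017] K. Temme, S. Bravyi, and J. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 119.

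[Tian and Pearl, 2001] J. Tian and J. Pearl. Causal discovery from changes. *UAI*.

[Yang et al., 2018] K. Yang, A. Katcoff, and C. Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*.
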